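# Mercer's Theorem on General Domains for Non-symmetric Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract** For a symmetric positive definite kernel on a measure space, Steinwart and Scovel showed that the Mercer series represents the kernel at every point if and only if the reproducing kernel Hilbert space, assumed to be compactly embedded into $L_2(\nu)$, is embedded injectively. We remove symmetry and compactness from this theorem. With the Schmidt expansion in place of the eigenfunction expansion, the same criterion holds for every sectorial kernel, and for continuous sectorial kernels the convergence is uniform on compact sets. More generally, we obtain pointwise representations for all kernels whose sections lie in the reproducing kernel Hilbert space of their symmetric part. We show that, up to sign and two degenerate cases, this is the largest class for which the partial sums of the bilinear extension stay bounded for all measures. Finally, absolute convergence is lost, and we determine by how much: for sector angle $\theta$ it is restored by a logarithmic weight with exponent $2\theta/\pi$, and by no weight of smaller order.

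**Keywords** Mercer's theorem · Reproducing kernel Hilbert spaces · Singular value expansion · Sectorial forms · Integral operators

**Mathematics Subject Classification** 46E22 · 47B34 · 47B44 · 47G10

## 1 Introduction

Let $\nu$ be a measure on $X$, and let $k$ be a reproducing kernel whose reproducing kernel Hilbert space (RKHS) $H$ is compactly embedded into $L_2(\nu)$. Steinwart and Scovel [20, Theorem 3.1] proved that the eigenvalues $\mu_i$ and suitable representatives $e_i$ of the eigenfunctions of the integral operator satisfy

$$k(x,y)=\sum_i\mu_ie_i(x)e_i(y),\qquad x,y\in X, \tag{1}$$

if and only if the embedding is injective. They also showed that the series always converges, and that for separable $H$ the identity holds outside a single zero set of $X$ [20, Corollary 3.2, Theorem 3.3]. These results extend Mercer's theorem [13]. They rest on the orthonormality of $(\sqrt{\mu_i}e_i)$ in $H$, and hence on the symmetry of $k$.

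Many kernels are positive definite without being symmetric, for example Green functions of diffusions with drift. Their integral operators need not have a basis of eigenfunctions, and the natural substitute for (1) is the Schmidt expansion

$$k(x,y)=\sum_i\sigma_iu_i(x)v_i(y) \tag{2}$$

in singular values and singular functions. The functions $u_i$ and $v_i$ are no longer orthogonal in the RKHS, and the terms on the diagonal need not have a sign. So neither Parseval's identity nor monotone convergence is available.

Earlier work on (1) and (2) needs other hypotheses. Jeong and Townsend [9] showed that (2) can diverge at a point for a continuous kernel on an interval. They proved almost everywhere convergence under a bounded variation condition or a decay condition on $(\sigma_i)$, and they survey the classical results of Hammerstein and Smithies, which need smoothness. Novitskii and Romanov [16], see also [14], treated *normal* operators with spectrum in a sector. Dostanić [6, 7] obtained bilinear expansions for certain multiplicative perturbations of self-adjoint operators. Novitskii's kernels of Mercer type [15] have absolutely convergent expansions, but their definition requires, among other things, that the moduli of the operator and its adjoint have continuous kernels. For symmetric kernels, Carmeli, De Vito, and Toigo [3] replaced compactness by the use of a spectral measure. Other continuations of [20] concern matrix-valued kernels [5], derivatives [18], and interpolation spaces [2]; they keep the symmetry.

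In the following description of our results, $H$ is the RKHS of the symmetric part of $k$.

- If $k$ is sectorial and $H$ is embedded into $L_2(\nu)$, compactly or not, then the Schmidt expansion converges at *every* point. It represents $k$ if and only if the embedding is injective (Theorem 3.1). For continuous kernels and strictly positive measures, the convergence is uniform on compact sets.
- The sector condition can be weakened to $k(x,\cdot)\in H$ for all $x$ (Theorem 3.3). We call such kernels *admissible*. Uniform convergence also holds for continuous Green functions of Feller semigroups, without any sector condition (Corollary 3.4).
- For bilinear kernels of rank at least three, admissibility of $k$ or $-k$ is *equivalent* to a bound on the partial sums that does not depend on the measure (Theorem 4.1). If admissibility fails even up to finite codimension, we obtain a continuous kernel on $[0,1]$ with a divergent expansion (Theorem 4.2).
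- For sector angle $\theta$, the expansion converges absolutely at the points where $\sum_j\mu_j(1+\log(\mu_1/\mu_j))^{2\theta/\pi}e_j^2$ is finite. This weight is optimal (Theorems 5.1 and 5.2).

To our knowledge, these results are new even for continuous kernels on $[0,1]$ with the Lebesgue measure.

The key step compares the truncated singular value decomposition with the resolvent, that is, with Lavrentiev's regularization, see [17] for the latter. We also use Céa's lemma [4], a perturbation argument familiar from projection methods [8], and Stein's idea [19] of interpolating an analytic family of operators. The loss of absolute convergence is a relative of McIntosh's counterexample [12] to Kato's square root problem [10], and our example uses power weights as in Babenko's conditional bases [1].

Section 2 introduces the classes of kernels and the comparison with the resolvent. Section 3 contains the Mercer representations, Sect. 4 the converse results, and Sect. 5 the results on absolute convergence. The proofs are collected in Sect. 6, and one construction is deferred to an appendix.

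## 2 Accretive Kernels and Their Integral Operators

Throughout, $\nu$ is an arbitrary measure on a measurable space $X$, and $[f]$ is the $\nu$-equivalence class of a function $f$. Spaces are real unless stated otherwise. A *kernel* is any function $k:X\times X\to\mathbb R$. We write $k^t(x,y):=k(y,x)$ and $s:=(k+k^t)/2$. We extend $k$ bilinearly to finitely supported signed measures $m,m'$, identifying $x$ with $\delta_x$.

**Definition 2.1** A kernel $k$ is *accretive* if $k(m,m)\ge0$ for all $m$. Then $s$ is a reproducing kernel. We denote its RKHS by $H$ and put $s_x:=s(\cdot,x)$. An accretive kernel is called

(i) *admissible* if $k(x,\cdot)\in H$ for all $x\in X$;

(ii) *$\theta$-sectorial*, where $0\le\theta<\pi/2$, if for all $m,m'$,
$$|k(m,m')-k(m',m)|\le2\tan\theta\;k(m,m)^{1/2}\,k(m',m')^{1/2}.$$

Recall that a function $f$ lies in $H$ with norm at most $c$ if and only if $f(m)^2\le c^2k(m,m)$ for all $m$. For admissible $k$, the section $k(\cdot,x)=2s_x-k(x,\cdot)$ also lies in $H$, and expanding its norm gives

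$$\kappa(x):=\|k(x,\cdot)\|_H=\|k(\cdot,x)\|_H.$$

Condition (ii) is the usual sector condition for forms [11]: all sums $\sum\bar c_ic_jk(x_i,x_j)$ with complex coefficients lie in the sector $|\arg z|\le\theta$. It holds if and only if there is a skew-adjoint operator $A$ on $H$ with $\|A\|\le\tan\theta$ such that $B:=1+A$ satisfies

$$k(\cdot,y)=Bs_y,\qquad k(x,\cdot)=B^*s_x. \tag{3}$$

Then $\langle Bf,f\rangle=\|f\|^2$, $B$ is invertible, and $\|B\|\le1/\cos\theta$. So sectorial kernels are admissible, and the $0$-sectorial kernels are the reproducing kernels.

**Definition 2.2** A kernel $k$ is *$\nu$-bounded* if all its sections are square integrable and there is a bounded operator $T$ on $L_2(\nu)$ with
$$Tg=\Big[\int k(\cdot,z)g(z)\,d\nu(z)\Big],\qquad T^*g=\Big[\int k(z,\cdot)g(z)\,d\nu(z)\Big].$$
An accretive kernel is *embedded* if it is $\nu$-bounded and $If:=[f]$ defines a bounded operator $I:H\to L_2(\nu)$.

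Since $I^*g(x)=\langle g,[s_x]\rangle$, an embedded kernel satisfies

$$\langle Tg,g\rangle=\|I^*g\|_H^2. \tag{4}$$

Hence $T+\lambda$ is invertible for $\lambda>0$. Bounded measurable accretive kernels are embedded for every finite measure. A sectorial kernel is embedded as soon as $I$ is well defined and bounded, because (3) gives $T=IBI^*$. In that case $T$ is compact if and only if $I$ is.

Let $k$ be $\nu$-bounded, and let $T=U|T|$ be the polar decomposition. A *cut-off at level* $\lambda>0$ is an orthogonal projection $P$ that commutes with $|T|$ and satisfies

$$P_\lambda:=\mathbf 1_{(\lambda,\infty)}(|T|)\le P\le\mathbf 1_{[\lambda,\infty)}(|T|).$$

With the inverse taken on $\operatorname{ran}P$, we put

$$D_P:=|T|^{-1}PU^*,\qquad k_P(x,y):=\big\langle D_P[k(\cdot,y)],[k(x,\cdot)]\big\rangle.$$

If $T$ is compact, with singular values $\sigma_1\ge\sigma_2\ge\dots>0$, we always use the representatives

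$$u_i(x)=\sigma_i^{-1}\langle[k(x,\cdot)],[v_i]\rangle,\qquad v_i(y)=\sigma_i^{-1}\langle[k(\cdot,y)],[u_i]\rangle$$

of the singular vectors. The projection $P$ onto the span of $[v_1],\dots,[v_n]$ is a cut-off at the levels $\sigma_n$ and $\sigma_{n+1}$, and $k_P$ is the $n$-th partial sum $k_n$ of (2).

We say that the *Schmidt expansion converges* at $(x,y)$ if $k_P(x,y)$ has a limit as the level of $P$ tends to $0$. For compact $T$, this implies that (2) converges for every choice of singular system. Passing from $k$ to $k^t$ replaces $T$ by $T^*$, $P$ by $UPU^*$, and $k_P$ by $(k_P)^t$. We will use this symmetry freely.

The following lemma holds for every bounded operator on a Hilbert space.

**Lemma 2.3** (Cut-off versus resolvent) *Let $P$ be a cut-off at level $\lambda$, and let $b=(T+\lambda)g$ and $a=(T^*+\lambda)g'$. Then*
$$|\langle D_Pb,a\rangle-\langle g,a\rangle|\le3\lambda\|g\|\,\|g'\|.$$

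For an embedded kernel, we define the *resolvent remainder*

$$r_\lambda(x,y):=k(x,y)-\big\langle(T+\lambda)^{-1}[k(\cdot,y)],[k(x,\cdot)]\big\rangle.$$

**Proposition 2.4** (Remainder estimate) *Let $k$ be accretive and embedded. Then $r_\lambda(x,x)\ge0$, and for every cut-off $P$ at level $\lambda$ and all $x,y\in X$,*
$$|k(x,y)-k_P(x,y)|\le|r_\lambda(x,y)|+3\sqrt{r_\lambda(x,x)\,r_\lambda(y,y)}.$$

## 3 Mercer Representations without Symmetry

To state our main result, we put

$$\rho_\lambda(x):=\langle\lambda(I^*I+\lambda)^{-1}s_x,s_x\rangle_H,\qquad X_\nu:=\{x\in X:f(x)=0\text{ for all }f\in\ker I\}.$$

Both objects depend only on the symmetric part of $k$.

**Theorem 3.1** (Mercer's theorem for sectorial kernels) *Let $k$ be $\theta$-sectorial and embedded. Then the following statements are true:*

(i) *The Schmidt expansion converges at every $(x,y)\in X\times X$ to a limit $k_\nu(x,y)$. For every cut-off $P$ at level $\lambda$,*
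$$|k(x,y)-k_P(x,y)|\le\frac4{\cos^2\theta}\sqrt{\rho_\lambda(x)\rho_\lambda(y)}. \tag{5}$$

(ii) *We have $k_\nu(x,x)=k(x,x)$ if and only if $x\in X_\nu$, and $k_\nu(x,y)=k(x,y)$ whenever $x\in X_\nu$ or $y\in X_\nu$. For every $y$, the identities $k_\nu(\cdot,y)=k(\cdot,y)$ and $k_\nu(y,\cdot)=k(y,\cdot)$ hold $\nu$-almost everywhere. If $H$ is separable, then $\nu(X\setminus X_\nu)=0$.*

(iii) *We have $k_\nu=k$ if and only if $I$ is injective. If $I$ is compact, this holds if and only if $(u_i)$ is a Schauder basis of $H$.*

For $\theta=0$ and compact $I$, the series (2) is the series (1), and its convergence on the diagonal implies absolute convergence. Theorem 3.1 then returns the pointwise and almost everywhere representations of [20].

If $I$ is compact, we denote by $(\mu_j)$ and $(e_j)$ the eigenvalues and eigenfunctions of the *symmetric part*, chosen as in [20, Lemma 2.12]. Thus $([e_j])$ is orthonormal, $I^*[e_j]=\mu_je_j$, and $(\sqrt{\mu_j}e_j)$ is an orthonormal basis of $(\ker I)^\perp$.

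**Corollary 3.2** (Uniform convergence) *Let $k$ be $\theta$-sectorial and embedded.*

(i) *If $X$ is a topological space, $\nu$ is a strictly positive Borel measure, and $k$ is continuous, then the Schmidt expansion converges to $k$ uniformly on compact sets.*

(ii) *If $I$ is compact and injective, and $\sum_j\mu_j^\beta e_j^2\le c$ on $X$ for some $\beta\in(0,1)$, then*
$$\sup_{X\times X}|k-k_n|\le4c\,\sigma_{n+1}^{1-\beta}/\cos^2\theta.$$

For an example, let $\mathfrak a$ be a bounded coercive bilinear form on an RKHS, and define its Green function by $\mathfrak a(k(\cdot,y),f)=f(y)$. Then $k(m,m')=\mathfrak a(k(\cdot,m),k(\cdot,m'))$, so $k$ is sectorial. This covers coercive elliptic problems whose order exceeds the dimension, with bounded measurable coefficients.

We now drop the sector condition. For admissible $k$, consider the function space

$$H^\sharp:=\{x\mapsto\langle k(x,\cdot),h\rangle_H:h\in H\}.$$

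Its elements are pointwise limits of linear combinations of the sections $k(\cdot,y)$, so they are measurable if $k$ is embedded. Let $X_\nu^\sharp$ be the set of common zeros of all $f\in H^\sharp$ with $[f]=0$. For sectorial kernels, $H^\sharp=H$ and $X^\sharp_\nu=X_\nu$.

**Theorem 3.3** (Mercer's theorem for admissible kernels) *Let $k$ be admissible and embedded. Then the following statements are true:*

(i) *For all cut-offs $P$ and all $x,y$, we have $|k_P(x,y)|\le\frac74\kappa(x)\kappa(y)$.*

(ii) *The Schmidt expansion converges to $k(x,y)$ whenever $x\in X^\sharp_\nu$ or $y\in X^\sharp_\nu$. If $H$ is separable, then $\nu(X\setminus X_\nu^\sharp)=0$.*

(iii) *If $X$ is a topological space, $\nu$ is a strictly positive Borel measure, and $x\mapsto k(x,\cdot)\in H$ is continuous, then the expansion converges to $k$ uniformly on compact sets.*

For instance, consider the Green function $k(x,y)=\sum_{n\in\mathbb Z}w_ne^{\mathrm in(x-y)}$ of $1-\partial^2+\partial^3$ on the circle, where $w_n=(1+n^2-\mathrm in^3)^{-1}$. It is not sectorial, since $\operatorname{Im}w_n/\operatorname{Re}w_n$ is unbounded. However, $\sum|w_n|^2/\operatorname{Re}w_n=\sum(1+n^2)^{-1}<\infty$. Hence (iii) applies for every finite strictly positive measure.

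Proposition 2.4 can also be used directly. The next result applies, in particular, to Feller semigroups with a subinvariant measure.

**Corollary 3.4** (Green functions of semigroups) *Let $X$ be a compact metric space and $\nu$ be a finite strictly positive Borel measure. Let $(S_t)$ be a strongly continuous contraction semigroup on $C(X)$ that is also contractive for the norm of $L_2(\nu)$. If $\int_0^\infty e^{-t}S_t\,dt$ has a continuous kernel $k$ with respect to $\nu$, then the Schmidt expansion converges uniformly to $k$.*

## 4 Necessity of Admissibility

The bound in Theorem 3.3(i) does not involve $\nu$. Moreover, the bilinear extension of an admissible kernel is again admissible. Our next result shows that these two facts characterize admissibility. The *rank* of $k$ is the dimension of the span of the functions $k(x,\cdot)$.

**Theorem 4.1** (Characterization of admissible kernels) *Let $k$ be a bilinear form of rank at least three on a vector space $X$. Then the following statements are equivalent:*

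(i) *For all $x,y\in X$, the values $k_{P_\lambda}(x,y)$ remain bounded as $\lambda$ ranges over $(0,\infty)$ and $\nu$ ranges over the finitely supported measures on $X$.*

(ii) *Either $k$ or $-k$ is admissible.*

There is also a converse for a single measure. Let $B$ be a bounded operator on a separable Hilbert space $E$. For a continuous curve $\Phi:[0,1]\to E$, we consider the continuous kernel

$$k^\Phi(x,y):=\langle B\Phi(y),\Phi(x)\rangle$$

together with the Lebesgue measure. We call $\Phi$ *total* if its range spans a dense subspace.

Let $E_0\subset E$ be a closed subspace with orthogonal projection $\pi_0$. We say that $B$ is *coercive* on $E_0$ if $\langle Bz,z\rangle\ge c\|z\|^2$ on $E_0$, and *cocoercive* on $E_0$ if $\langle Bz,z\rangle\ge c\|\pi_0Bz\|^2$ on $E_0$, for some $c>0$. By the uniform boundedness principle, $B$ is cocoercive on $E_0$ if and only if the form $(x,y)\mapsto\langle By,x\rangle$ is an admissible kernel on $E_0$.

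**Theorem 4.2** (Convergence for all feature maps) *The following statements are true:*

(i) *If $B$ or $-B$ is cocoercive on $E$, then for every continuous $\Phi$ the Schmidt expansion converges uniformly to $k^\Phi$.*

(ii) *If neither $B$ nor $-B$ is cocoercive on any closed subspace of finite codimension, then there is a continuous total $\Phi$ for which the partial sums of (2) are unbounded at $(0,1)$.*

(iii) *Let $B$ be invertible. Then the Schmidt expansion converges uniformly to $k^\Phi$ for every continuous total $\Phi$ if and only if $B$ or $-B$ is coercive on a closed subspace of finite codimension.*

For non-invertible $B$, we do not determine which finite rank perturbations of a cocoercive operator preserve convergence. This is the only gap between (i) and (ii).

## 5 Absolute Convergence

In Theorem 3.1, a Schauder basis has taken the place of an orthonormal basis. We now measure the difference. In this section, $0<\theta<\pi/2$ and $\gamma:=2\theta/\pi$. A *dyadic interval* is an interval $(2^l,2^{l+1}]$ with $l\in\mathbb Z$, and $c_\theta$ denotes constants that depend only on $\theta$.

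**Theorem 5.1** (Sufficient condition for absolute convergence) *Let $k$ be $\theta$-sectorial and embedded, and let $I$ be compact.*

(i) *If the singular values $\sigma_i$, $i\in\mathcal J$, lie in at most $L$ dyadic intervals, then*
$$\sum_{i\in\mathcal J}\sigma_i\big(u_i^2(x)+v_i^2(x)\big)\le c_\theta L^\gamma k(x,x),\qquad x\in X.$$

(ii) *If $I$ is injective, then*
$$\sum_i\sigma_i\big(u_i^2(x)+v_i^2(x)\big)\le c_\theta\sum_j\mu_j\Big(1+\log\frac{\mu_1}{\mu_j}\Big)^{\gamma}e_j^2(x),\qquad x\in X.$$
*In particular, (2) converges absolutely at $(x,y)$ if the last series is finite at $x$ and at $y$.*

So the hypothesis of Corollary 3.2(ii) also ensures absolute convergence. The weight cannot be reduced.

**Theorem 5.2** (Optimality of the weight) *Let $\omega:[1,\infty)\to[0,\infty)$ be non-decreasing with $\omega(t)=o(t^\gamma)$. Then there is a continuous $\theta$-sectorial kernel on $[0,1]$ such that, for the Lebesgue measure,*
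$$\sum_j\mu_j\,\omega\Big(1+\log\frac{\mu_1}{\mu_j}\Big)\big(e_j^2(0)+e_j^2(1)\big)<\infty\qquad\text{and}\qquad\sum_i\sigma_i|u_i(0)v_i(1)|=\infty.$$

By Corollary 3.2, the expansion of this kernel still converges uniformly. Thus, for every positive angle, the convergence in Theorem 3.1 can be conditional, and it cannot be derived from an absolutely convergent expansion theorem.

## 6 Proofs

### 6.1 Proofs Related to Accretive Kernels

*Proof of Lemma 2.3* The operator $Q:=UPU^*$ is an orthogonal projection, and $D:=D_P$ satisfies $DT=P$ and $TD=Q$. Therefore

$$M:=(T+\lambda)D(T+\lambda)-(T+\lambda)=-T(1-P)+\lambda(P+Q-1)+\lambda^2D.$$

We have $\|T(1-P)\|\le\lambda$, $-1\le P+Q-1\le1$, and $\|D\|\le1/\lambda$. Hence $\|M\|\le3\lambda$. Since $\langle Db,a\rangle-\langle g,a\rangle=\langle Mg,g'\rangle$, the assertion follows. □

*Proof of Proposition 2.4* Put $g:=(T+\lambda)^{-1}[k(\cdot,y)]$ and $h:=s_y-I^*g$. By (4),

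$$\|h\|_H^2=k(y,y)-\langle g,[k(y,\cdot)]\rangle-\langle g,[k(\cdot,y)]\rangle+\langle Tg,g\rangle.$$

As $\langle g,[k(\cdot,y)]\rangle=\langle Tg,g\rangle+\lambda\|g\|^2$, we obtain

$$r_\lambda(y,y)=\|h\|_H^2+\lambda\|g\|^2. \tag{6}$$

The resolvent remainder of $k^t$ is $r_\lambda^t$. So (6), applied to $k^t$, shows that $g':=(T^*+\lambda)^{-1}[k(x,\cdot)]$ satisfies $\lambda\|g'\|^2\le r_\lambda(x,x)$. Now apply Lemma 2.3 with $b=[k(\cdot,y)]$ and $a=[k(x,\cdot)]$. □

### 6.2 Proofs Related to Mercer Representations

*Proof of Theorem 3.1* For $f\in H$, define

$$g_f:=(T+\lambda)^{-1}IBf,\qquad h_f:=f-I^*g_f,\qquad\varepsilon_\lambda(f):=\|h_f\|^2+\lambda\|g_f\|^2,$$

and define $g'_f$ in the same way with $T^*$ and $B^*$. Since $T=IBI^*$, we have $IBh_f=\lambda g_f$. Hence, for all $f'\in H$ and $g\in L_2(\nu)$,

$$\langle Bh_f,f'\rangle=\langle Bh_f,f'-I^*g\rangle+\lambda\langle g_f,g\rangle. \tag{7}$$

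The choice $f'=f$, $g=g_f$ gives $\langle Bh_f,f\rangle=\varepsilon_\lambda(f)$. Let

$$\rho_\lambda(f):=\min_g\big(\|f-I^*g\|^2+\lambda\|g\|^2\big)=\langle\lambda(I^*I+\lambda)^{-1}f,f\rangle\le\|f\|^2.$$

Applying the Cauchy–Schwarz inequality in (7) and minimizing over $g$ gives

$$|\langle Bh_f,f'\rangle|\le\|B\|\sqrt{\varepsilon_\lambda(f)\rho_\lambda(f')}.$$

Taking $f'=f$, and arguing likewise for $B^*$, we conclude that

$$\varepsilon_\lambda(f)\le\|B\|^2\rho_\lambda(f),\qquad\lambda\|g'_f\|^2\le\|B\|^2\rho_\lambda(f). \tag{8}$$

Put $B_P:=BI^*D_PIB$, so that $k_P(\cdot,y)=B_Ps_y$. Lemma 2.3 with $b=IBf$ and $a=IB^*f'$ yields

$$|\langle(B-B_P)f-Bh_f,f'\rangle|\le3\lambda\|g_f\|\,\|g'_{f'}\|. \tag{9}$$

For $f=s_y$ and $f'=s_x$, the last three displays prove (5).

Next, let $H_\nu:=\overline{\operatorname{ran}I^*}=(\ker I)^\perp$, and let $\lambda\to0$. By (8), $h_f$ stays bounded and $\lambda g_f\to0$. So every weak cluster point $h$ of $h_f$ satisfies

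$$h\in f+H_\nu,\qquad Bh\in\ker I. \tag{10}$$

The difference $d$ of two solutions of (10) satisfies $\|d\|^2=\langle Bd,d\rangle=0$. Thus $h_f$ converges weakly to the unique solution $h$ of (10), and

$$\|h_f\|^2+\lambda\|g_f\|^2=\langle Bh_f,f\rangle\to\langle Bh,f\rangle=\langle Bh,h\rangle=\|h\|^2.$$

By weak lower semicontinuity of the norm, $\lambda\|g_f\|^2\to0$ and $h_f\to h$ in norm. Now (8) and (9) give

$$B_Pf\to Bf-Bh\quad\text{in }H. \tag{11}$$

For $f=s_y$, this completes the proof of (i), with $k_\nu(\cdot,y)=k(\cdot,y)-Bh$.

(ii) Keep $f=s_y$. By (10), $[Bh]=0$. Moreover, $k(y,y)-k_\nu(y,y)=\|h\|^2$. Again by (10), $h=0$ if and only if $s_y\in H_\nu$, that is, $y\in X_\nu$. Together with transposition, this proves the first two sentences. If $H$ is separable, then $X\setminus X_\nu=\bigcup_n\{f_n\ne0\}$ for a dense sequence $(f_n)$ in $\ker I$, and this is a zero set.

(iii) The first equivalence follows from (ii), since $X_\nu=X$ means $\ker I=\{0\}$. Let $I$ be compact. Then $u_i=\sigma_i^{-1}BI^*[v_i]\in H$, and the cut-off belonging to $k_n$ satisfies

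$$B_PB^{-1}f=\sum_{i\le n}\langle If,[u_i]\rangle u_i.$$

If $I$ is injective, then $h=0$ in (10), so these sums converge to $f$ by (11). The coefficients of any expansion $f=\sum c_iu_i$ in $H$ are $c_i=\langle If,[u_i]\rangle$, because $I$ is continuous and $([u_i])$ is orthonormal. This gives uniqueness. It also shows that $I$ is injective whenever $(u_i)$ is a basis. □

*Proof of Corollary 3.2* (i) The map $x\mapsto s_x$ is continuous, so $H$ consists of continuous functions and $I$ is injective. By the spectral theorem, the continuous functions $\rho_\lambda$ decrease to $0$ as $\lambda\downarrow0$. Dini's theorem and (5) give the assertion.

(ii) We have $\rho_\lambda(x)=\sum_j\frac{\lambda\mu_j}{\lambda+\mu_j}e_j^2(x)\le c\lambda^{1-\beta}$. Apply (5) with $\lambda=\sigma_{n+1}$. □

*Proof of Theorem 3.3* (i) For $f\in H$ and $g:=(T+\lambda)^{-1}If$, identity (4) gives

$$\|I^*g\|^2+\lambda\|g\|^2=\langle f,I^*g\rangle.$$

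Hence $\|I^*g\|\le\|f\|$ and $\lambda\|g\|^2\le\|f\|^2/4$, and the same holds for $T^*$. Lemma 2.3 thus yields $\|I^*D_PI\|\le1+\frac34$. It remains to note that

$$k_P(x,y)=\langle I^*D_PI\,k(\cdot,y),k(x,\cdot)\rangle_H. \tag{12}$$

(ii) Fix $x$, and put $g_\lambda:=(T+\lambda)^{-1}[k(\cdot,x)]$ and $h_\lambda:=s_x-I^*g_\lambda$. Then

$$r_\lambda(z,x)=\langle k(z,\cdot),h_\lambda\rangle_H\quad(z\in X),\qquad[r_\lambda(\cdot,x)]=\lambda g_\lambda. \tag{13}$$

By (6), $r_\lambda(x,x)\le\kappa(x)\|h_\lambda\|\le\kappa(x)r_\lambda(x,x)^{1/2}$. So $r_\lambda(x,x)\le\kappa(x)^2$, the vectors $h_\lambda$ are bounded, and $\lambda g_\lambda\to0$. From (6), (13), and transposition, we also see that $|r_\lambda(y,x)|$ and $|r_\lambda(x,y)|$ are at most $\kappa(y)r_\lambda(x,x)^{1/2}$. By Proposition 2.4, the error $|k-k_P|$ at $(x,y)$ and at $(y,x)$ is at most $4\kappa(y)r_\lambda(x,x)^{1/2}$.

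It therefore suffices to show that $r_\lambda(x,x)\to0$ for $x\in X^\sharp_\nu$. Every sequence $\lambda_n\to0$ has a subsequence along which $h_\lambda$ converges weakly to some $h$ and $\lambda g_\lambda\to0$ almost everywhere. By (13), $r_\lambda(\cdot,x)$ then converges pointwise to the function $z\mapsto\langle k(z,\cdot),h\rangle$. This function lies in $H^\sharp$ and vanishes almost everywhere, so it vanishes at $x$.

If $H$ is separable, choose a dense sequence in the set of all $h\in H$ with $\langle k(z,\cdot),h\rangle=0$ for almost all $z$. Then $X\setminus X^\sharp_\nu$ is the union of the corresponding countably many zero sets.

(iii) Here $H^\sharp$ consists of continuous functions, so $X_\nu^\sharp=X$. Since

$$\|s_y-s_{y'}\|^2=\langle k(y,\cdot)-k(y',\cdot),s_y-s_{y'}\rangle,$$

the maps $y\mapsto s_y$ and $y\mapsto k(\cdot,y)$ are continuous as well. By (12), the functions $k_P$ are equicontinuous. Their pointwise convergence is therefore uniform on compact sets. □

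*Proof of Corollary 3.4* Let $G_\alpha:=\int_0^\infty e^{-\alpha t}S_t\,dt$, and let $\mathcal A$ be the generator. For $f\in C(X)$ and $u:=G_1f$, contractivity in $L_2(\nu)$ gives $\langle Tf,f\rangle=\|u\|^2-\langle\mathcal Au,u\rangle\ge0$. By density, $\langle Tg,g\rangle\ge0$ on $L_2(\nu)$. Testing with combinations of normalized indicators of small balls shows that $k$ is accretive. It is embedded because it is bounded and measurable.

Put $\alpha:=1/\lambda$, $\varphi:=k(\cdot,y)$, and $g:=\alpha(\varphi-\alpha G_{1+\alpha}\varphi)\in C(X)$. The resolvent equation gives $(G_1+\lambda)g=\varphi$. Hence

$$r_\lambda(\cdot,y)=\varphi-G_1g=\varphi-\alpha G_{1+\alpha}\varphi.$$

The operators $\alpha G_{1+\alpha}$ are contractions that converge strongly to the identity. They therefore converge uniformly on the compact set $\{k(\cdot,y):y\in X\}\subset C(X)$. So $r_\lambda\to0$ uniformly, and Proposition 2.4 applies. □

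### 6.3 Proofs Related to the Necessity of Admissibility

*Proof of Theorem 4.1* (ii) ⇒ (i) follows from Theorem 3.3(i) and $(-k)_P=-k_P$.

(i) ⇒ (ii) Suppose first that $s=0$. Then $k$ is antisymmetric of rank at least three. So there are $p_1,q_1,p_2,q_2$ with $k(p_i,q_j)=\delta_{ij}$ and $k(p_i,p_j)=k(q_i,q_j)=0$. For $\nu=\delta_{p_1}+\delta_{p_2+tq_1}$ and $0<\lambda<t$, inverting the $2\times2$ matrix $T$ gives $k_{P_\lambda}(q_2,q_1)=-1/t$. This contradicts (i), so $s\ne0$.

For $\nu=\delta_z$ and $\lambda<|k(z,z)|$, we have $k_{P_\lambda}(x,y)=k(x,z)k(z,y)/k(z,z)$. Thus

$$|k(x,z)k(z,y)|\le c(x,y)|k(z,z)| \tag{14}$$

whenever $k(z,z)\ne0$. Replacing $z$ by $z+tw$ with $k(w,w)\ne0$ and letting $t\to0$ extends (14) to all $z$.

Suppose that $s$ is indefinite. By (14), every $z$ with $k(z,z)=0$ satisfies $k(z,\cdot)=0$ or $k(\cdot,z)=0$. Choose two such vectors with $s(z_1,z_2)=1/2$, labeled so that $k(z_2,z_1)\neq0$. Then $k(z_1,\cdot)=0$, $k(\cdot,z_2)=0$, and $k(z_2,z_1)=1$. For $w$ that is $s$-orthogonal to $z_1$ and $z_2$, the vector $z:=w+z_1-k(w,w)z_2$ satisfies

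$$k(z,z)=0,\qquad k(z_2,z)=1,\qquad k(z,z_1)=-k(w,w).$$

The first two identities force $k(z,\cdot)=0$. The third then gives $k(w,w)=0$, and hence $k(w,\cdot)=0$. Since $X$ is spanned by $z_1$, $z_2$, and these $w$, the form $k$ has rank one. This is a contradiction.

After a change of sign, we thus have $s\ge0$. With $a:=k-s$, inequality (14) for $y=x$ reads $|s(x,z)^2-a(x,z)^2|\le c(x,x)s(z,z)$. Together with $s(x,z)^2\le s(x,x)s(z,z)$, this gives $k(x,z)^2\le c'(x)k(z,z)$. By bilinearity, $k$ is admissible. □

For the remaining proofs, we record how the expansion of $\langle B\Phi(y),\Phi(x)\rangle$ depends on $\Phi$ and $\nu$. Let $\nu$ be finite and $\Phi$ be measurable and essentially bounded. Put $Jz:=[\langle z,\Phi(\cdot)\rangle]$, and let

$$C:=J^*J=\int\Phi\otimes\Phi\,d\nu$$

be the *covariance*, which is nuclear. Then $T=JBJ^*$, $[k(\cdot,y)]=JB\Phi(y)$, and $[k(x,\cdot)]=JB^*\Phi(x)$. The partial isometry in the polar decomposition $J=WC^{1/2}$ maps the singular vectors of $T_C:=C^{1/2}BC^{1/2}$ to those of $T$.

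Consequently, the singular values depend only on $B$ and $C$, and the term of (2) belonging to a simple singular value depends only on $B$, $C$, $\Phi(x)$, and $\Phi(y)$. Moreover, $k_{P_\lambda}(x,y)=\langle B_\lambda(C)\Phi(y),\Phi(x)\rangle$, where

$$B_\lambda(C):=BJ^*D_{P_\lambda}JB=BC^{1/2}\varphi_\lambda(T_C^*T_C)\,T_C^*C^{1/2}B,\qquad\varphi_\lambda(t):=t^{-1}\mathbf 1_{\{t>\lambda^2\}}. \tag{15}$$

*Proof of Theorem 4.2* (i) We may assume that $B$ is cocoercive. Then $k:=k^\Phi$ is accretive and $k(x,m)^2\le c^{-1}\|\Phi(x)\|^2k(m,m)$, so $k$ is admissible. In the same way, $\|k(x,\cdot)-k(x',\cdot)\|_H\le c^{-1/2}\|\Phi(x)-\Phi(x')\|$. Theorem 3.3(iii) applies.

(ii) Let $\mathcal C$ be the complete metric space of positive nuclear operators on $E$ with the nuclear norm, and put

$$O_n:=\{C\in\mathcal C:\sup_\lambda\|B_\lambda(C)\|>n\}.$$

The set $O_n$ is open. Indeed, increasing $\lambda$ slightly does not change $B_\lambda(C)$, so we may assume that $\lambda$ is not a singular value of $T_C$. Then (15) is norm continuous at $C$.

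To see that $O_n$ is dense, let $C_0\in\mathcal C$ have finite rank. It is the covariance of the counting measure $\nu_0$ on a finite set $F\subset E$, with $\Phi=\mathrm{id}$. The closed subspace

$$E_0:=\{z:\langle Bz,f\rangle=\langle Bf,z\rangle=0\text{ for all }f\in F\}$$

has finite codimension. The form $\langle By,x\rangle$ has infinite rank on $E_0$. Otherwise it would vanish on a smaller closed subspace of finite codimension, where $B$ would be trivially cocoercive. By hypothesis, neither this form nor its negative is admissible on $E_0$. So Theorem 4.1 provides finitely supported measures $\nu_1$ on $E_0$ whose covariances $C_1$ make $\sup_\lambda\|B_\lambda(C_1)\|$ arbitrarily large.

For the measure $\nu_0+\varepsilon\nu_1$ on the disjoint union of the supports, $T$ is block diagonal. Hence

$$B_\lambda(C_0+\varepsilon C_1)=B_\lambda(C_0)+B_{\lambda/\varepsilon}(C_1).$$

The first term takes only finitely many values. So, for a suitable $C_1$, we have $C_0+\varepsilon C_1\in O_n$ for all $\varepsilon>0$.

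For $z\in E$, the sets $\{C:\operatorname{dist}(z,\operatorname{ran}C)<1/n\}$ are open, and they are dense because they contain all injective $C$. Letting $z$ run through a dense sequence and applying Baire's theorem, we find an injective $C$ with $\sup_\lambda\|B_\lambda(C)\|=\infty$. By the uniform boundedness principle, $\langle B_\lambda(C)y,x\rangle$ is unbounded for some $x,y\in E$. Lemma A.1 yields the required curve.

(iii) Suppose that the expansions converge. By (ii), $B$ or $-B$ is cocoercive on some closed $E_0$ of finite codimension. Since $B$ is invertible, $\pi_0B|_{E_0}$ is a Fredholm operator. It is therefore bounded below on a closed subspace of finite codimension, and there $B$ or $-B$ is coercive.

Conversely, let $B$ be coercive on such an $E_0$. Then $B_0:=\pi_0B\pi_0+(1-\pi_0)$ and $B_0^{-1}$ are coercive on $E$, and $K:=B^{-1}-B_0^{-1}$ has finite rank. If $\Phi$ is continuous and total, then $C$ is injective and so has dense range. The operators $R^0_\lambda:=\lambda(C+\lambda B_0^{-1})^{-1}$ are uniformly bounded and satisfy $R^0_\lambda C=\lambda(1-R^0_\lambda B_0^{-1})$. Hence $R_\lambda^0\to0$ strongly and $\|R^0_\lambda K\|\to0$. For small $\lambda$, the operators

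$$R_\lambda:=\lambda(C+\lambda B^{-1})^{-1}=(1+R^0_\lambda K)^{-1}R^0_\lambda$$

therefore exist, are uniformly bounded, and tend to $0$ strongly. The same argument for $B^*$ applies to $R_\lambda^*$.

For $z=\Phi(y)$ and $z'=\Phi(x)$, put $g:=\lambda^{-1}JR_\lambda z$ and $g':=\lambda^{-1}JR_\lambda^*z'$. Using $CR_\lambda=\lambda(1-B^{-1}R_\lambda)$, we find $(T+\lambda)g=JBz$, $(T^*+\lambda)g'=JB^*z'$, and

$$\langle g,JB^*z'\rangle=k^\Phi(x,y)-\langle R_\lambda z,z'\rangle,\qquad\lambda\|g\|^2=\langle z-B^{-1}R_\lambda z,R_\lambda z\rangle.$$

An analogous formula holds for $\lambda\|g'\|^2$. Since $R_\lambda$ and $R^*_\lambda$ tend to $0$ uniformly on the compact set $\Phi([0,1])$, Lemma 2.3 gives uniform convergence. □

### 6.4 Proofs Related to Absolute Convergence

The proof of Theorem 5.1 rests on the following square function estimate.

**Lemma 6.1** *Let $k$ be $\theta$-sectorial and embedded, and let $\Lambda$ be a union of $L$ dyadic intervals. Then*
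$$\int_\Lambda\|(T+t)^{-1}If\|^2\,dt\le c_\theta L^\gamma\|f\|^2,\qquad f\in H.$$

*Proof* We complexify all spaces and assume $\|f\|=1$. The operator $Y:=-\mathrm iA/\tan\theta$ is a self-adjoint contraction. On the strip $0\le\operatorname{Im}w\le\pi/2$, define

$$T_w:=\frac1{\cos\theta}\,I\Big(e^w\,\frac{1+Y}2+e^{-w}\,\frac{1-Y}2\Big)I^*.$$

Then $T_{\mathrm i\theta}=T$, and $\operatorname{Re}T_w\ge0$ on the strip. For real $w$, the operator $T_w$ is self-adjoint with $T_w\ge e^{-|w|}II^*$. With $g_{w,t}:=(T_w+t)^{-1}If$, put

$$q(w):=\int_\Lambda\|g_{w,t}\|^2\,dt,\qquad p(w):=\int_\Lambda\operatorname{Re}\langle g_{w,t},If\rangle\,\frac{dt}t.$$

Both functions are bounded and continuous on the closed strip. The function $p$ is harmonic. The function $\log q$ is subharmonic, since $q$ is the squared norm of a holomorphic vector-valued function. Moreover, $\operatorname{Re}T_w\ge0$ implies $q\le p$.

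For real $w$ and $\delta>0$, we have

$$e^{-|w|}\|I^*g_{w,\delta}\|^2\le\langle g_{w,\delta},If\rangle\le\|I^*g_{w,\delta}\|,$$

so $\langle g_{w,\delta},If\rangle\le e^{|w|}$. By the spectral theorem, this inner product equals $\int_\delta^\infty\|g_{w,t}\|^2dt$. Hence $q(w)\le e^{|w|}$ on the real axis. At $w=\mathrm i\theta$, the same two inequalities hold without the exponential factor, by (4). This gives $p(\mathrm i\theta)\le L\log2$.

Let $\eta$ be the harmonic measure of the strip at $\mathrm i\theta$. It gives mass $\gamma$ to the upper boundary line $\Gamma$, and its density decays exponentially. By subharmonicity and Jensen's inequality,

$$\log q(\mathrm i\theta)\le\int_{\mathbb R}|w|\,d\eta+\gamma\log\Big(\frac1\gamma\int_\Gamma p\,d\eta\Big)\le c_\theta+\gamma\log\frac{p(\mathrm i\theta)}\gamma.$$

In the last step we used that $p$ is non-negative and equals the Poisson integral of its boundary values. □

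*Proof of Theorem 5.1* By transposition, it suffices to treat the functions $v_i=\sigma_i^{-1}B^*I^*[u_i]$.

(i) Let $f\in H$ and $g_t:=(T+t)^{-1}IBf$. Then

$$\sigma_i\langle v_i,f\rangle_H=\langle IBf,[u_i]\rangle=\sigma_i\langle g_t,[v_i]\rangle+t\langle g_t,[u_i]\rangle.$$

For $t$ in a dyadic interval $(\tau,2\tau]$, Bessel's inequality thus gives

$$\sum_{\sigma_i\in(\tau,2\tau]}\sigma_i\langle v_i,f\rangle_H^2\le16\tau\|g_t\|^2.$$

We average over $t\in(\tau,2\tau]$, sum over the intervals, and apply Lemma 6.1 to $Bf$. This yields

$$\sum_{i\in\mathcal J}\sigma_i\langle v_i,f\rangle_H^2\le c_\theta L^\gamma\|f\|^2. \tag{16}$$

Now take $f=s_x$.

(ii) Put $\ell(t):=\log_2(2\sigma_1/t)$. Since $\mu_1\le\sigma_1\le\mu_1/\cos\theta$, we have $1\le\ell(\mu_j)\le c_\theta(1+\log(\mu_1/\mu_j))$. For $n\ge0$, let

$$\mathcal J_n:=\{i:2^n\le\ell(\sigma_i)<2^{n+1}\},\qquad\psi_n:=\sum_{\ell(\mu_j)<2^{n-1}}e_j(x)[e_j].$$

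The singular values indexed by $\mathcal J_n$ meet at most $2^n+1$ dyadic intervals. Since $s_x=\sum_j\mu_je_j(x)e_j$, estimate (16) gives

$$\sum_{i\in\mathcal J_n}\sigma_i\langle v_i,s_x-I^*\psi_n\rangle_H^2\le c_\theta2^{n\gamma}\sum_{\ell(\mu_j)\ge2^{n-1}}\mu_je_j^2(x).$$

Summed over $n$, the right-hand side is at most $c_\theta\sum_j\ell(\mu_j)^\gamma\mu_je_j^2(x)$.

On the other hand, $\|\psi_n\|^2\le(2\sigma_1)^{-1}2^{2^{n-1}}k(x,x)$, and $\sigma_i\le2\sigma_12^{-2^n}$ on $\mathcal J_n$. Bessel's inequality therefore yields

$$\sum_{i\in\mathcal J_n}\sigma_i\langle v_i,I^*\psi_n\rangle_H^2\le2^{-2^{n-1}}k(x,x).$$

This is summable in $n$, and $k(x,x)=\sum_j\mu_je_j^2(x)$. Adding the two estimates proves (ii). □

*Proof of Theorem 5.2* We first construct finite-dimensional blocks and then glue them together.

*Step 1: A sectorial matrix.* Let

$$F(z):=\Big(\frac{1+z}{1-z}\Big)^\gamma=\sum_{n\ge0}c_nz^n,$$

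and put $c_n:=0$ for $n<0$. The function $F$ lies in the Hardy space $H^1$ and satisfies $|\arg F|\le\theta$. Since $c_0=1$ and $\operatorname{Re}F>0$, Carathéodory's inequality gives $|c_n|\le2$. For the lower triangular matrix $K:=(c_{l-n})_{l,n=1}^N$ and $\xi\in\mathbb C^N$, we have

$$\xi^*K\xi=\frac1{2\pi}\int_0^{2\pi}F(e^{\mathrm it})\Big|\sum_n\xi_ne^{\mathrm int}\Big|^2dt,\qquad\operatorname{Re}F(e^{\mathrm it})=\cos\theta\,|\cot(t/2)|^\gamma. \tag{17}$$

So $K$ is $\theta$-sectorial. The interval $|t-\pi|<\pi/(2N)$ carries at most half of the integral of $|\sum\xi_ne^{\mathrm int}|^2$. Hence

$$K_s:=(K+K^{\mathsf T})/2\ge\tfrac12\cos\theta\,\big(\pi/(4N)\big)^\gamma. \tag{18}$$

Let $E_N$ be $\mathbb R^N$ with the inner product given by $K_s$, and define $B_N$ by $\langle B_N\zeta,\xi\rangle=\xi^{\mathsf T}K\zeta$. Put $\mathbf 1:=(1,\dots,1)^{\mathsf T}$, $\Sigma:=\operatorname{diag}((-1)^n)$, and

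$$x_N:=(K^{\mathsf T})^{-1}\mathbf 1,\qquad y_N:=\Sigma\mathbf 1.$$

Since $1/F(z)=F(-z)$, we have $K^{-1}=\Sigma K\Sigma$. Using (17) and $\gamma<1$, we obtain

$$\|x_N\|^2=\|y_N\|^2=y_N^{\mathsf T}Ky_N\le\frac1{2\pi}\int_{-\pi}^\pi|\tan(t/2)|^\gamma\min\Big(N^2,\frac{\pi^2}{t^2}\Big)dt\le c_\theta N^{1-\gamma}. \tag{19}$$

*Step 2: The terms of a block.* Let $\delta:=1/40$, $q:=\delta^2$, and $\Delta:=\operatorname{diag}(\delta^n)$. Let $\nu_N$ give mass $q^n$ to the $n$-th unit vector of $\mathbb R^N$, and let $C_N$ be its covariance in $E_N$. In the natural orthonormal basis of $L_2(\nu_N)$,

$$T=\Delta K\Delta=(1+Z)\Delta^2,\qquad\|Z\|\le\frac{2\delta}{1-\delta}<\frac12,$$

where $Z:=\Delta K\Delta^{-1}-1$. Hence $q^j/2\le\sigma_j\le2q^j$.

Let $u,v\in\mathbb R^N$ be the $j$-th pair of singular vectors. From $\Delta^2v=\sigma_j(1+Z)^{-1}u$ and $\Delta^{-2}v=\sigma_j^{-1}(1+Z)^{\mathsf T}u$, we get $|v_n|\le4q^{|n-j|}$ for all $n$. Consequently,

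$$\sum_{n\ne j}\delta^{-|n-j|}|v_n|\le\frac{8\delta}{1-\delta}<\frac14,\qquad|v_j|>\frac34.$$

The sections at $x_N$ and $y_N$ have coordinates $\Delta\mathbf 1$ and $\Delta Ky_N=T\Delta^{-1}y_N$, respectively. So the $j$-th term of (2) at $(x_N,y_N)$ equals

$$\langle\Delta\mathbf 1,v\rangle\langle\Delta^{-1}y_N,v\rangle=\Big(\sum_n\delta^{n-j}v_n\Big)\Big(\sum_n(-1)^n\delta^{j-n}v_n\Big).$$

Its modulus is at least $1/4$.

*Step 3: Gluing.* Let $N_l\ge2^l$ satisfy $M_l:=N_1+\dots+N_{l-1}\le N_l$. Put

$$E:=\bigoplus_lE_{N_l},\qquad B:=\bigoplus_lB_{N_l},\qquad C:=\bigoplus_lq^{M_l}C_{N_l},$$

$$x:=\bigoplus_lN_l^{-\gamma/2}\frac{x_{N_l}}{\|x_{N_l}\|},\qquad y:=\bigoplus_lN_l^{-\gamma/2}\frac{y_{N_l}}{\|y_{N_l}\|}.$$

The operator $C$ is injective and has trace $\sum_{n\ge1}q^n<1$. Let $\Phi$ be the curve given by Lemma A.1. Then $k^\Phi$ is continuous and $\theta$-sectorial. The map $z\mapsto\langle z,\Phi(\cdot)\rangle$ identifies $E$ with $H$ and $C$ with $I^*I$.

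The $j$-th singular value of the $l$-th block lies within a factor $2$ of $q^{M_l+j}$. So all singular values are simple. Scaling a covariance does not change the terms of the expansion. Hence, by Step 2 and (19), the $l$-th block contributes at least

$$N_l^{-\gamma}\cdot\frac{N_l/4}{c_\theta N_l^{1-\gamma}}=\frac1{4c_\theta}$$

to $\sum_i\sigma_i|u_i(0)v_i(1)|$. This series therefore diverges.

The eigenvalues of $C$ in the $l$-th block are those of $q^{M_l}\Delta K_s\Delta$. By (18), they satisfy $1+\log(\mu_1/\mu_j)\le c'N_l$, where $c'$ depends only on $\theta$. The numbers $\mu_je_j^2(0)$ and $\mu_je_j^2(1)$ are the squared coefficients of $x$ and $y$ in the eigenbasis of $C$. So the first series of the theorem is at most $2\sum_l\omega(c'N_l)N_l^{-\gamma}$. Since $\omega(t)=o(t^\gamma)$, this is finite if $(N_l)$ grows fast enough. □

## Appendix A: Curves with Prescribed Covariance

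**Lemma A.1** *Let $C$ be an injective positive nuclear operator on an infinite-dimensional separable Hilbert space $E$, and let $x,y\in E$. Then there is a continuous total $\Phi:[0,1]\to E$ with $\Phi(0)=x$, $\Phi(1)=y$, and $\int_0^1\Phi\otimes\Phi\,dt=C$.*

*Proof* Let $c_1\ge c_2\ge\dots>0$ be the eigenvalues of $C$. Let $\pi_n$ be the projection onto the first $n$ eigenvectors, with $\pi_0:=0$. Choose $\tau_n>0$ with

$$\sum_{n\ge1}\tau_n\le\frac14,\qquad(\|x\|^2+\|y\|^2)\sum_{n\ge1}\frac{\tau_n}{c_n}\le1,$$

and put $t_n:=\sum_{l>n}\tau_l$. Define $\Phi(t_n):=\pi_nx$ and $\Phi(1-t_n):=\pi_ny$, interpolate affinely on $[t_n,t_{n-1}]$ and $[1-t_{n-1},1-t_n]$, and set $\Phi(0):=x$ and $\Phi(1):=y$.

On $[t_n,t_{n-1}]$ we have $\Phi\otimes\Phi\le\|x\|^2\pi_n\le\|x\|^2c_n^{-1}C$, and similarly near $1$. So the covariance $C_0$ of the two end pieces satisfies $C_0\le C$.

Write $C-C_0=\sum_jd_j\psi_j\otimes\psi_j$ with unit vectors $\psi_j$ and summable $d_j\ge0$. Choose $w_j>0$ with $\sum w_j\le1/2$ and $d_j/w_j\to0$. On consecutive intervals of lengths $w_j$ in $[1/4,3/4]$, let $\Phi$ be $(3d_j/w_j)^{1/2}\psi_j$ times the tent function of height one. Put $\Phi:=0$ on the rest of $[0,1]$.

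Then $\Phi$ is continuous and has covariance $C$. It is total because $C$ is injective. □
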